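# On the Accuracy of the Unsmoothed Bootstrap in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates of a logistic regression are integers, the sufficient statistic lies on a lattice. This can destroy second order correctness of the Bootstrap, and external noise has been proposed as the remedy. We show that, for inference on one coefficient, the nuisance coefficients already provide the smoothing. Let $d$ be the number of parameters that the design links to the coefficient of interest, including that coefficient. If $d=1$, the perturbation Bootstrap is never second order correct. If $d\ge2$, it is second order correct without smoothing, for every nonzero value of the coefficient and almost every value of the nuisance parameter. Its error is $O_p(n^{-1})$, as for continuous data, in mean square when $d\ge3$ and uniformly when $d\ge4$. For likelihood based pivots, the root mean square error caused by the lattice is $n^{-7/8+o(1)}$ when $d=2$ and $n^{-7/6+o(1)}$ when $d=3$. Edgeworth expansions of any prescribed order are valid once $d$ is large enough. The results cover every design with finitely many integer covariate patterns in stable proportions, with no curvature or non-lattice assumption.

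## 1. Introduction

In logistic regression a binary response with covariate vector $x\in\mathbb R^p$ has success probability
$$
\mathsf p(x'\beta),\qquad \mathsf p(\eta)=\frac{e^\eta}{1+e^\eta}.
$$
Inference is usually reported one coefficient at a time. We therefore write $\beta=(\psi,\lambda)$, where the scalar $\psi$ is of interest and $\lambda$ is a nuisance parameter. An approximation to the distribution of a pivot for $\psi$ is *second order correct* (SOC) if its error is $o(n^{-1/2})$.

For continuous data, the studentized Bootstrap typically has error $O_p(n^{-1})$. The proof uses Edgeworth expansions, and hence Cramér's condition. For lattice sums the expansion has an additional oscillating term of order $n^{-1/2}$ (Esseen (1945)), which the Bootstrap does not reproduce (Singh (1981)).

Das and Das (2020) showed that this obstruction occurs in logistic regression with a single integer covariate. Following Lahiri (1993), they restored SOC for general $p$ by adding Gaussian noise to the pivot and to its perturbation Bootstrap version. Randomization and sample splitting serve the same purpose in Decrouez and Hall (2014), Thulin (2014) and Puchkin and Ulyanov (2021). In likelihood theory, discreteness has similarly led to the goal being lowered from third to second order accuracy (Davison, Fraser and Reid (2006)). Numerical work nevertheless suggests that uncorrected procedures are very accurate when nuisance parameters are present (Pierce and Peters (1999), Lloyd (2013)).

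In this paper we prove that nuisance parameters reduce the lattice error, and we measure by how much. The answer depends on an integer $d\le p$ that is read off from the design. In the usual designs $d=p$. For $\psi\ne0$ and almost every $\lambda$, the ordinary Edgeworth expansion has at most the following errors, up to factors $n^{o(1)}$.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| uniform | $n^{-1/2}$ | $n^{-5/6}$ | $n^{-1}$ | $n^{-3/2+2/(d+1)}$ |
| root mean square | $n^{-1/2}$ | $n^{-7/8}$ | $n^{-7/6}$ | $n^{-3/2+1/d}$ |

The root mean square rates are exact for $d\le3$. The exponent $3/2$ is not a barrier, since the error is smaller than any given power of $n$ once $d$ is large enough. We also give a necessary and sufficient condition for SOC at each individual parameter value.

The closest earlier results concern linear statistics. Decrouez and Hall (2013) obtained an error $O(n^{-1+\delta})$ for sums of lattice sample means, when the ratio of the sample sizes is chosen close to a suitable irrational number. Bobkov (2018) and Dolgopyat and Fernando (2023) treated sums of discrete variables with Diophantine or generic atoms. In our problem the design is fixed and rational, and the pivot is nonlinear.

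Partial Cramér conditions (Bai and Rao (1991), Wei, Hu and Bai (2025)) require a non-lattice component, which is absent here. Bounds of order $n^{-1}$ are known for joint confidence regions in logistic regression (Naumov, Samsonov, Spokoiny and Ulyanov (2026)). They rest on quadratic forms with several degrees of freedom and do not apply to a single coefficient.

Our proofs treat the distribution function of the pivot as a weighted count of lattice points on one side of a hypersurface. The key fact is that the level surfaces of the maximum likelihood estimator (MLE) of $\psi$ are nondegenerate at every order of their Taylor expansion, in every design. We prove this by continuing the mean map to the complex poles of $\mathsf p$, where the model reduces to one with a parameter fewer.

The subsequent estimates adapt the methods of Hlawka (1950) and of Iosevich, Sawyer and Seeger (2002) to a short piece of such a surface. For large $d$ we use Weyl differencing, as in Birch (1962). The idea that nonlinearity can replace Cramér's condition appears, in another setting, in Götze (1989).

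Section 2 describes the pivots and the Bootstrap methods. Section 3 states the main results, and Section 4 applies them to standard designs. The proofs are in Section 5, and Section 6 concludes.

## 2. Description of the Pivots and the Bootstrap

We assume the following throughout.

- **(C.1)** The covariates take fixed values $x_1,\dots,x_m\in\mathbb Z^p\setminus\{0\}$, called *patterns*, which span $\mathbb R^p$.
- **(C.2)** Pattern $x_j$ occurs $n_j=nw_j+O(\sqrt n)$ times, where $w_j>0$.

Let $y_{j1},\dots,y_{jn_j}$ be the independent responses at $x_j$, and let $Y_j$ be their sum. Write $\hat\beta=(\hat\psi,\hat\lambda)$ for the MLE. Put
$$
L_n(\beta)=n^{-1}\sum_j n_j\,\mathsf p'(x_j'\beta)\,x_jx_j',\qquad L=\lim_{n\to\infty} L_n(\beta).
$$

**The effective dimension.** Consider the list $\mathbf e_1,x_1,\dots,x_m$, where $\mathbf e_1$ is the first coordinate vector. A *circuit* is a minimal linearly dependent sublist. A pattern is *linked* to $\psi$ if it lies on a circuit containing $\mathbf e_1$. We define $d$ as the dimension of the span of the linked patterns. The unlinked patterns form a separate experiment and do not affect $\hat\psi$ (see Section 5.1).

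**Pivots.** Let $Y$ be the vector of counts at the linked patterns. We call
$$
V_n=\sqrt n\,(\hat\psi-\psi)\,A_n(Y/n,\psi)+n^{-1/2}B_n(Y/n,\psi) \tag{2.1}
$$
a *regular pivot* if two conditions hold. First, on a fixed neighbourhood of the limit of $(\mathbf EY/n,\psi)$, the functions $A_n,B_n$ and each of their derivatives are bounded uniformly in $n$. Second,
$$
A_n(\mathbf E_\beta Y/n,\psi)=\big(L_n(\beta)^{-1}\big)_{11}^{-1/2}
$$
for all $\beta$ near the true value. Outside that neighbourhood, or if the MLE does not exist, $V_n$ may be defined arbitrarily.

A regular pivot is *likelihood based* if it depends on $Y$ only through $\sum_j Y_jx_j$. Examples are the Wald statistic, the score statistic, the signed likelihood root, and the modified root $r^*$ of Barndorff-Nielsen (1986).

The componentwise pivot of Das and Das (2020), without its noise term, is also regular. With $\hat\epsilon_{ji}=y_{ji}-\mathsf p(x_j'\hat\beta)$, it is
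$$
H_n=\frac{\sqrt n(\hat\psi-\psi)}{\big(L_n(\hat\beta)^{-1}\hat M_nL_n(\hat\beta)^{-1}\big)_{11}^{1/2}},
\qquad \hat M_n=n^{-1}\sum_{j,i}\hat\epsilon_{ji}^2\,x_jx_j'.
$$

**The perturbation Bootstrap.** Let $\xi_{ji}$ be independent copies of a bounded variable $\xi$ that has a density and satisfies $\mathbf E\xi=0$ and $\mathbf E\xi^2=\mathbf E\xi^3=1$. The choice in Das and Das (2020) is $\xi=4G^*-1$ with $G^*\sim\mathrm{Beta}(1/2,3/2)$. Let $\hat\beta^*$ solve
$$
\sum_jn_j\{\mathsf p(x_j'\hat\beta^*)-\mathsf p(x_j'\hat\beta)\}x_j=\sum_{j,i}\hat\epsilon_{ji}\xi_{ji}\,x_j. \tag{2.2}
$$
The Bootstrap pivot $H_n^*$ is obtained from $H_n$ by replacing $(\beta,\hat\beta,\hat\epsilon_{ji})$ with $(\hat\beta,\hat\beta^*,\hat\epsilon_{ji}\xi_{ji})$.

**The parametric Bootstrap.** For any regular pivot, $V_n^*$ is computed from a sample drawn from the model with parameter $\hat\beta$, with $\hat\psi$ in place of $\psi$.

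No noise is added to the pivot in either method.

## 3. Main Results

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use the norms
$$
\|D\|_\infty=\sup_x|D(x)|,\qquad \|D\|_2=\Big(\int D^2\,d\Phi\Big)^{1/2}.
$$
The second is the root mean square error over all nominal one-sided levels.

### 3.1. Rate of Edgeworth Approximation

Let $V_n$ be a regular pivot, and let
$$
\Psi_n(x)=\Phi(x)+\sum_{j=1}^Jn^{-j/2}P_{j,n}(x)\phi(x)
$$
be its formal Edgeworth expansion in the sense of Bhattacharya and Ghosh (1978). It contains no lattice terms. In each statement, $J$ is any fixed integer so large that the first omitted term has smaller order than the asserted bound. Put
$$
D_n(x)=\mathbf P(V_n\le x)-\Psi_n(x).
$$

The first theorem is the analogue of Esseen's dichotomy. It holds at every parameter value.

**Theorem 1.**

(a) *If $L^{-1}\mathbf e_1$ is not a multiple of an integer vector, then $\|D_n\|_\infty=o(n^{-1/2})$.*

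(b) *Otherwise both $\|D_n\|_2$ and $\|D_n\|_\infty$ are of exact order $n^{-1/2}$. This is always the case when $d=1$.*

The next two theorems are our principal results. In them, $\mathcal N_\psi$ is a Lebesgue null set of values of $\lambda$. It depends only on $\psi$ and on the design $(x_j,w_j)_{j\le m}$.

**Theorem 2.** *Let $d\ge2$, $\psi\neq0$ and $\lambda\notin\mathcal N_\psi$.*

(a) *For every $\delta>0$,*
$$
\|D_n\|_\infty=O\big(n^{-3/2+2/(d+1)+\delta}\big).
$$

(b) *For every integer $\sigma\ge1$ there is a number $d_\sigma$, depending only on $\sigma$, such that $\|D_n\|_\infty=O(n^{-\sigma})$ whenever $d\ge d_\sigma$.*

**Theorem 3.** *Let $d\ge2$, $\psi\neq0$ and $\lambda\notin\mathcal N_\psi$, and put*
$$
\gamma_d=\frac{d^2+2d-1}{4d}.
$$

(a) *For every $\delta>0$,*
$$
\|D_n\|_2=O\big(n^{-\gamma_d+\delta}+n^{-3/2+1/d+\delta}\big).
$$

(b) *If $V_n$ is likelihood based, then $\|D_n\|_2\ge n^{-\gamma_d-\delta}$ for every $\delta>0$ and all large $n$.*

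*In particular, for likelihood based pivots, $\|D_n\|_2=n^{-7/8+o(1)}$ when $d=2$ and $\|D_n\|_2=n^{-7/6+o(1)}$ when $d=3$.*

Theorem 3(b) shows that $d_\sigma$ must grow at least linearly in $\sigma$.

**Remark 3.1.** The formal expansion of $r^*$ is $\Phi+O(n^{-3/2})$. Under the conditions of Theorem 2, the unconditional distribution of $r^*$ is therefore standard normal up to $o(n^{-1})$ when $d\ge4$, and up to $O(n^{-3/2})$ when $d$ is large. No continuity correction is involved.

### 3.2. Rate of Bootstrap Approximation

Let $\mathbf P_*$ denote Bootstrap probability. Let $\Delta_n(x)$ be either
$$
\mathbf P_*(H_n^*\le x)-\mathbf P(H_n\le x)\qquad\text{or}\qquad \mathbf P_*(V_n^*\le x)-\mathbf P(V_n\le x).
$$

**Theorem 4.**

(a) *In the case of Theorem 1(a), both methods satisfy $\|\Delta_n\|_\infty=o_p(n^{-1/2})$. In the case of Theorem 1(b), the perturbation Bootstrap satisfies $\mathbf P(\sqrt n\|\Delta_n\|_\infty\ge c)\to1$ for some $c>0$.*

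(b) *Let $d\ge2$, $\psi\ne0$ and $\lambda\notin\mathcal N_\psi$. For both methods and every $\delta>0$,*
$$
\|\Delta_n\|_\infty=\begin{cases}O_p(n^{-5/6+\delta}),&d=2,\\ O_p(n^{-1+\delta}),&d=3,\\ O_p(n^{-1}),&d\ge4,\end{cases}
\qquad
\|\Delta_n\|_2=\begin{cases}O_p(n^{-7/8+\delta}),&d=2,\\ O_p(n^{-1}),&d\ge3.\end{cases}
$$

(c) *If, in addition, $m=d=2$, the perturbation Bootstrap satisfies $\mathbf P(\|\Delta_n\|_2\ge n^{-7/8-\delta})\to1$.*

**Remark 3.2.** The negative result of Das and Das (2020) has $p=1$, and hence $d=1$. Their positive result is uniform over a class of sets in $\mathbb R^p$. Theorem 4 is consistent with both. It shows that their smoothing is typically unnecessary for the individual coefficients that are reported in practice.

## 4. Application to Standard Designs

**The $2\times2$ table.** The patterns are $(0,1)'$ and $(1,1)'$, and $\psi$ is the log odds ratio. Together with $\mathbf e_1$ the patterns form a circuit, so $d=2$. Let $p_1,p_2$ be the two success probabilities. By Theorem 4(a), the perturbation Bootstrap is SOC exactly when
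$$
\frac{w_1p_1(1-p_1)}{w_2p_2(1-p_2)}
$$
is irrational. For $\psi\ne0$ and almost every $\lambda$, its root mean square error is $n^{-7/8+o_p(1)}$. With equal groups and $\psi=0$, the ratio equals one for every $\lambda$. The condition $\psi\ne0$ therefore cannot be dropped from Theorem 2, 3(a) or 4(b).

**Stratified tables.** Suppose $k$ strata have separate intercepts and a common log odds ratio $\psi$. The two patterns of each stratum differ by $\mathbf e_1$, so they form a circuit with it. Hence $d=k+1$. The Bootstrap attains the rate $n^{-1}$ in mean square with two strata, and uniformly with three.

**Covariate adjustment.** More generally, let $\psi$ be the coefficient of a binary exposure in a model with an intercept. If both exposure levels occur at every observed value of the other covariates, the same argument gives $d=p$.

## 5. Proof of the Results

### 5.1. Notations

Put $\varepsilon=n^{-1/2}$, $r=d-1$ and $\mathrm e(t)=\exp(2\pi it)$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. The symbol $\tilde O$ hides fixed powers of $\log n$. We fix $0<\delta<1/(8d)$ and write $a\lesssim b$ for $a=O(n^{C\delta}b)$, where $C$ does not depend on $\delta$. Since $\delta$ is arbitrary, bounds of this form suffice. We may also increase $J$ whenever convenient.

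A list of nonzero vectors spanning a space is *connected* if it is not contained in the union of two complementary nonzero subspaces. We use the following standard facts (Oxley (2011), Chapter 4). Being equal or lying on a common circuit is an equivalence relation on the list. The spans of its classes form a direct sum. The list is connected exactly when there is one class.

It follows that the likelihood factorizes, and that our pivots involve only the linked patterns. We discard the other patterns. The linked ones generate a lattice of rank $d$, and we choose a basis of this lattice whose first vector is a positive multiple of $\mathbf e_1$. This rescales $\psi$. For fixed $\psi$, the new nuisance parameter is a surjective affine function of the old one, so null sets pull back to null sets. The condition in Theorem 1(b) says that the numbers $x_j'L^{-1}\mathbf e_1$ are commensurable, so it is unaffected.

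**From now on, $p=d$, the patterns generate $\mathbb Z^d$, and the list $\mathbf e_1,x_1,\dots,x_m$ is connected.**

For fixed $\psi$, put
$$
\mu(\lambda)=(\mu_1,\mu_2)=\sum_jw_jx_j\,\mathsf p(x_j'\beta)\in\mathbb R\times\mathbb R^r .
$$
The matrix $\partial\mu_2/\partial\lambda$ is positive definite, so locally $\mu_1=f(\mu_2)$ for an analytic function $f$. Its graph is the limiting level surface of $\hat\psi$.

Write $f^{(k)}_\lambda$ for the $k$th derivative of $f$ at $\mu_2(\lambda)$. We regard it either as a symmetric $k$-linear form or as a homogeneous polynomial. Put
$$
\theta=-\nabla f(\mu_2(\lambda)).
$$
The normal vector $(1,\theta)$ is orthogonal to $L\mathbf e_2,\dots,L\mathbf e_d$, so it is a multiple of $L^{-1}\mathbf e_1$.

### 5.2. Auxiliary Lemmas

**Lemma 1.** *Let $E$ be a connected list in $\mathbb R^d$, $d\ge2$, that contains $\mathbf e_1$. There is $x\in E$, not parallel to $\mathbf e_1$, such that the nonzero images of $E$ in $\mathbb R^d/\mathbb Rx$ form a connected list.*

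*Proof of Lemma 1.* Suppose some $x$ not parallel to $\mathbf e_1$ fails. Then there are proper subspaces $\mathcal U\ni\mathbf e_1$ and $\mathcal W$ with
$$
\mathcal U+\mathcal W=\mathbb R^d,\qquad \mathcal U\cap\mathcal W=\mathbb Rx,\qquad E\subset\mathcal U\cup\mathcal W.
$$
Choose such a triple $(x,\mathcal U,\mathcal W)$ with $\dim\mathcal U$ maximal.

The list $E\cap\mathcal U$ spans $\mathcal U$ and is connected. Indeed, a splitting $\mathcal U_1\oplus\mathcal U_2$ of it with $x\in\mathcal U_1$ would give the splitting $(\mathcal U_1+\mathcal W)\oplus\mathcal U_2$ of $E$.

Take $y\in E\setminus\mathcal U$, and suppose it also fails, with subspaces $\mathcal U'\ni\mathbf e_1$ and $\mathcal W'$. We have $\mathcal U\cap\mathcal U'\cap\mathcal W'=\{0\}$, so connectedness of $E\cap\mathcal U$ forces $\mathcal U\subset\mathcal U'$. Since also $y\in\mathcal U'$, this contradicts maximality. ∎

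**Lemma 2.** *Let $\psi\ne0$ and $k\ge2$. Let $\mathcal Q$ be a polynomial function on the forms of degree $k$ in $r$ variables, with $\mathcal Q(u_1^k+\dots+u_r^k)\neq0$. There is a rational matrix $M$ such that $\mathcal Q(f_\lambda^{(k)}\circ M)\ne0$ for almost every $\lambda\in\mathbb R^r$.*

*Proof of Lemma 2.* For the induction we allow a wider class of models,
$$
\mu(\lambda)=\sum_jw_jx_j\,\mathsf p(z_j\psi+v_j'\lambda+o_j),\qquad \lambda\in\mathbb C^r.
$$
Here the $x_j=(z_j,v_j)$ are nonzero real vectors, the $v_j$ span $\mathbb R^r$, the $w_j$ are positive, and the offsets $o_j$ are purely imaginary.

The poles of $\mathsf p$ are the odd multiples of $i\pi$, each simple with residue one. A term with $v_j=0$ is finite, because its argument has real part $z_j\psi\neq0$. This is the only use of $\psi\ne0$.

Call $\lambda$ *regular* if no term has a pole there and $\det(\partial\mu_2/\partial\lambda)\ne0$. Near a regular point, $\mu_1=f(\mu_2)$. Provided regular points exist, the form $f^{(k)}_\lambda$ and the normal $c=(1,-\nabla f)$ are meromorphic in $\lambda$ on $\mathbb C^r$.

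*Step 1: contraction of a pattern.* Suppose $v_1\ne0$. Make a real linear change of coordinates that fixes $\mathbf e_1$ and sends $x_1$ to $\mathbf e_d$. This preserves $\psi$ and the numbers $c'x_j$. It changes $f$ by a linear substitution and the addition of a linear function.

Write $\lambda=(\tilde\lambda,\,i\pi-o_1+\zeta)$. Define the *contracted model* by deleting the last coordinate of each $x_j$, discarding the resulting zero vectors, and using the offsets $o_j+x_{jd}(i\pi-o_1)$. It belongs to our class, with $r-1$ in place of $r$. We mark its quantities with a tilde.

Let $\tilde\lambda$ be regular for the contracted model. Near $(\tilde\lambda,\zeta=0)$, the first $d-1$ coordinates of $\mu$ are holomorphic and reduce to $\tilde\mu$ at $\zeta=0$. The last coordinate, which we call $y$, equals $w/\zeta$ plus a holomorphic function. Here $w>0$, because each pattern parallel to $x_1$ contributes the residue $w_j$ or $0$, and $x_1$ itself contributes $w_1$.

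Write $\mu_2=(\tilde y,y)$. Then $(\tilde y,1/y)$ are holomorphic local coordinates, so for large $|y|$,
$$
f(\tilde y,y)=\tilde f(\tilde y)+\sum_{a\ge1}f_a(\tilde y)\,y^{-a}. \tag{5.1}
$$
By induction from the trivial case $r=0$, regular points therefore exist in every model. Formula (5.1) also shows that $c\to(\tilde c,0)$ as $\zeta\to0$.

*Step 2: if $x_j$ lies on a circuit with $\mathbf e_1$, then $c'x_j\not\equiv0$.* If the circuit has two elements, then $c'x_j=z_j\ne0$. Otherwise, contract a third element of the circuit. The images of the remaining elements form a shorter circuit, and $c'x_j\to\tilde c'\tilde x_j$. The claim follows by induction.

*Step 3: the diagonal form.* Let $\mathcal O$ be the closure of
$$
\{f^{(k)}_\lambda\circ M:\ \lambda\text{ regular},\ M\in GL_r(\mathbb C)\}.
$$
We show by induction on $r$ that $u_1^k+\dots+u_r^k\in\mathcal O$ whenever the list is connected. The case $r=0$ is trivial.

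Contract the pattern given by Lemma 1, so that the contracted list is connected. By Step 2, $\partial f/\partial y=-c'x_1$ vanishes on no open set. Hence there is a least $a\ge1$ with $f_a\not\equiv0$ in (5.1).

Fix $\tilde y$ with $f_a(\tilde y)\neq0$ and let $y\to+\infty$. A $k$th order derivative of $f$ that involves $b\ge1$ differentiations in $y$ is $O(y^{-a-b})$. For $b=k$ it is asymptotic to a nonzero multiple of $y^{-a-k}$.

Now rescale the last variable of the form by a suitable constant times $y^{1+a/k}$. The mixed terms become $O(y^{-a+ab/k})$ with $b<k$, so they tend to zero. The form therefore converges to $\tilde f^{(k)}_{\tilde\lambda}+u_r^k$.

This holds for a dense set of regular $\tilde\lambda$. Since $\mathcal O$ is closed and invariant under linear substitutions, it contains $\tilde{\mathcal O}+u_r^k$. This completes the induction.

*Step 4: return to real parameters.* By Step 3, $\mathcal Q(f_\lambda^{(k)}\circ M)\ne0$ for some complex $\lambda$ and $M$. The expression is polynomial in $M$, so $M$ may be taken rational. As a function of $\lambda$ it is meromorphic on $\mathbb C^r$ and, in the original model, analytic on $\mathbb R^r$. Its real zeros therefore form a null set. ∎

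**Lemma 3.** *Let $d\ge2$ and $\psi\ne0$. For all $\lambda$ outside a null set $\mathcal N_\psi$, the following hold.*

(a) *The matrix $f^{(2)}_\lambda$ is nonsingular.*

(b) *For every $\delta'>0$ there is $c>0$ such that $\|h-q\theta\|\ge c|q|^{-1/r-\delta'}$ for all $h\in\mathbb Z^r$ and all integers $q\ne0$.*

(c) *If $k\ge3$ and $r\ge l^{k-1}$, there is a rational subspace $\mathcal W\subset\mathbb R^r$ of dimension $l$, and a constant $c>0$, such that*
$$
\|f^{(k)}_\lambda(h_1,\dots,h_{k-1},\cdot)\|\ge c\prod_i\|h_i\|\qquad\text{for all }h_1,\dots,h_{k-1}\in\mathcal W.
$$

*Proof of Lemma 3.* For (a), apply Lemma 2 with $\mathcal Q=\det$.

By (a), the map $\lambda\mapsto\theta$ is a local diffeomorphism outside a closed null set. By the Borel–Cantelli lemma, the inequality in (b) holds for almost every $\theta\in\mathbb R^r$. This proves (b).

For (c), choose rational points $b_1,\dots,b_r\in\mathbb R^l$ such that no nonzero form of degree $k-1$ vanishes at all of them. This is possible because the space of such forms has dimension at most $l^{k-1}$. For a linear form $g$ on $\mathbb R^l$, put $\iota g=(g(b_1),\dots,g(b_r))$.

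A symmetric $k$-linear form $P$ defines a linear map on the forms of degree $k-1$ by
$$
g_1\cdots g_{k-1}\mapsto P(\iota g_1,\dots,\iota g_{k-1},\cdot).
$$
For the diagonal form this map is evaluation at the $b_i$, so it is injective. Apply Lemma 2 to a maximal minor that is nonzero at the diagonal form. The map is then injective for $P=f^{(k)}_\lambda\circ M$ and almost every $\lambda$.

Let $\mathcal W$ be the range of $M\iota$. A product of nonzero linear forms is nonzero. Hence $\dim\mathcal W=l$, and the left side in (c) is positive for all nonzero $h_i\in\mathcal W$. Compactness gives the constant. ∎

**Lemma 4.** *Let $a$ be a smooth function on $\mathbb R^r$, $r\ge1$, supported in a ball of radius $\tilde O(1)$. Suppose $a$ and each of its derivatives are bounded. Let $\varphi$ be real and smooth on that ball.*

(a) *If $\|\nabla\varphi\|\ge\Lambda\ge1$ and each higher derivative of $\varphi$ is $O(\Lambda)$, then $\int a\,\mathrm e(\varphi)=\tilde O(\Lambda^{-N})$ for every $N$.*

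(b) *Suppose the Hessian of $\varphi$ is uniformly close to a fixed nonsingular matrix, and each higher derivative is bounded. Then $\int a\,\mathrm e(q\varphi)=\tilde O(|q|^{-r/2})$ for $|q|\ge1$. If $\varphi$ has a critical point $s_0$, then*
$$
\Big|\int a\,\mathrm e(q\varphi)\Big|=|q|^{-r/2}\,|\det\varphi''(s_0)|^{-1/2}\,|a(s_0)|+\tilde O(|q|^{-r/2-1}).
$$

*Proof of Lemma 4.* Use a partition of unity with $\tilde O(1)$ pieces of bounded diameter, and apply Theorems 7.7.1 and 7.7.5 of Hörmander (1990). ∎

We next express $D_n$ through exponential sums. For the parametric Bootstrap we need some uniformity. In Lemmas 5 and 6, and in all upper bounds below, the true parameter may therefore be any $\beta_n$ with $\|\beta_n-\beta\|\le\varepsilon\log n$. The objects $f$ and $\theta$ always refer to $\beta$.

The map $Y\mapsto T=\sum_j Y_jx_j$ sends $\mathbb Z^m$ onto $\mathbb Z^d$. It therefore extends to an automorphism $Y\mapsto X=(X_1,X_2,X_3)$ of $\mathbb Z^m$, where $(X_1,X_2)=T\in\mathbb Z\times\mathbb Z^r$. Put $S=\varepsilon(X-\mathbf EX)$. By Hoeffding's inequality, the event $\|S\|>\log n$ has negligible probability. In particular, $D_n(x)$ is negligible for $|x|\ge\log^2n$.

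By (2.1), $V_n=\sqrt n\,g(X/n)$, where $g$ has bounded derivatives. Since $(L^{-1})_{11}>0$, we have $\partial_1g\ge c>0$ near $\mathbf EX/n$. The implicit function theorem gives, locally,
$$
g(y)\le u\iff y_1\le F(u,y_2,y_3).
$$
Here $F$ has bounded derivatives and $\partial_uF\asymp1$.

On the surface $g=0$, the MLE $\hat\psi$ equals the true value plus $n^{-1}$ times a smooth function. Consequently, within distance $\tilde O(\varepsilon)$ of $(0,\mathbf EX_2/n,\mathbf EX_3/n)$,
$$
\partial_{y_2}^kF=f^{(k)}_\lambda+\tilde O(\varepsilon),\qquad k\ge1. \tag{5.2}
$$

For $t=(t_2,t_3)$ write $s=(s_2,s_3)=\varepsilon\{t-\mathbf E(X_2,X_3)\}$, and put
$$
\tau(x,s)=nF(\varepsilon x,t/n).
$$
For $|x|\le\log^3n$ and $\|S\|\le2\log n$, the event $V_n\le x$ is the event $X_1\le\tau(x,S_2,S_3)$.

**Lemma 5.** *Let $1\le K\le n^{C}$. There are $\eta=O(\varepsilon/K)$ and functions $a_q(x,s)$, supported in $\|s\|\le2\log n$, with the following properties. For $q\ne0$, every $N$, and every derivative $\partial^\alpha$ in $(x,s)$,*
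$$
|\partial^\alpha a_q(x,s)|\le C_{\alpha,N}\,|q|^{-1}(1+|q|/K)^{-N}e^{-c\|s\|^2}. \tag{5.3}
$$
*Define*
$$
\mathcal S_q(x)=\varepsilon^r\sum_{t_2\in\mathbb Z^r}a_q(x,s)\,\mathrm e(-q\tau(x,s)),\qquad
E_K(x)=\varepsilon^{m-d}\sum_{t_3}\ \varepsilon\sum_{q\ne0}\mathcal S_q(x).
$$
*Then, for $|x|\le\log^2n$,*
$$
|D_n(x)|\le\sum_\pm|E_K(x\pm\eta)|+O(\varepsilon/K),\qquad
|E_K(x)|\le\sum_\pm|D_n(x\pm\eta)|+O(\varepsilon/K). \tag{5.4}
$$

*Proof of Lemma 5.* The $Y_j$ are independent binomials. For any fixed $N$, Stirling's series gives
$$
\mathbf P(X=z)=\varepsilon^m\rho(\varepsilon(z-\mathbf EX))+O(n^{-N}),\qquad z\in\mathbb Z^m.
$$
Here $\rho$ is the Edgeworth density of $S$ of sufficiently high order, which we cut off smoothly between the radii $\log n$ and $2\log n$. All its derivatives have Gaussian bounds, and it converges locally uniformly to a nondegenerate normal density.

For large $J$, the integral of $\rho$ over the region $\{V_n\le x\}$ equals $\Psi_n(x)+O(n^{-N})$. This is the computation in Bhattacharya and Ghosh (1978, Lemma 2.1 and the proof of Theorem 2). It involves only $\rho$ and $g$, and does not use Cramér's condition.

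Let $G$ be smooth and nondecreasing, with $G=0$ on $(-\infty,-1]$ and $G=1$ on $[1,\infty)$. Since $\partial_x\tau\asymp\sqrt n$, the sum
$$
\varepsilon^m\sum_{t_1,t_2,t_3}\rho(\varepsilon(t_1-\mathbf EX_1),s)\,G(K(\tau(x,s)-t_1))
$$
lies between $\mathbf P(V_n\le x-\eta)$ and $\mathbf P(V_n\le x+\eta)$, up to $O(\varepsilon/K)$, for a suitable $\eta=O(\varepsilon/K)$.

Poisson summation turns the sum over $t_1$ into $\sum_qa_q\,\mathrm e(-q\tau)$, where
$$
a_q(x,s)=\int\rho\big(\varepsilon(\tau(x,s)-\mathbf EX_1-v),s\big)\,G(Kv)\,\mathrm e(qv)\,dv. \tag{5.5}
$$
The derivatives of $\varepsilon\tau$ are bounded. Integrating by parts in $v$, either once or $N+1$ times, gives (5.3).

Finally, $\varepsilon a_0$ has derivatives in $s$ with Gaussian bounds. By Poisson summation, its Riemann sum over $(t_2,t_3)$ differs negligibly from its integral. That integral is $\Psi_n(x)+O(\varepsilon/K)$. Since $\Psi_n$ is uniformly Lipschitz, (5.4) follows. ∎

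The sum over $t_3$ in $E_K$ has total weight $\tilde O(1)$. For upper bounds that allow logarithmic losses, we may therefore fix $s_3$. We do so, and write $s$ for $s_2$.

By Taylor's theorem and (5.2),
$$
\tau(x,s)=\tau_0(x)-\sqrt n\,\theta_n's+\tfrac12s'\Gamma s+x\,\nu's+R(x,s). \tag{5.6}
$$
The terms satisfy:

- $\theta_n=\theta+\tilde O(\varepsilon)$, $\Gamma=f^{(2)}_\lambda+o(1)$ and $\nu=O(1)$;
- $\tau_0'(x)=b\sqrt n+\tilde O(1)$ with $b\asymp1$, and the higher derivatives of $\tau_0$ are bounded;
- $R$ and each of its derivatives are $\tilde O(\varepsilon)$.

Poisson summation in $t_2$ gives $\mathcal S_q=\sum_{h\in\mathbb Z^r}I_{(q,h)}$. For $\kappa=(q,h)$, the terms are
$$
I_\kappa(x)=\int a_q(x,s)\,\mathrm e(-\varphi_\kappa(x,s))\,ds,\qquad
\varphi_\kappa=q\tau(x,s)+h'(\mathbf EX_2+\sqrt n\,s).
$$
Call $\kappa$ *resonant* if
$$
0<|q|\le Kn^\delta\qquad\text{and}\qquad\|h-q\theta\|\le|q|\,\varepsilon n^\delta.
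$$
Let $\mathcal R(Q)$ be the set of resonant $\kappa$ with $Q\le|q|<2Q$.

**Lemma 6.** *The nonresonant $\kappa$ contribute negligibly to $E_K$. If Lemma 3(a) and (b) hold, then*
$$
|I_\kappa(x)|\lesssim|q|^{-1-r/2},\qquad \#\mathcal R(Q)\lesssim Q^{r+1}\varepsilon^r. \tag{5.7}
$$
*In particular, $\mathcal R(Q)$ is empty unless $Q_0\lesssim Q$, where $Q_0=n^{r/(2r+2)}$.*

*Proof of Lemma 6.* The terms with $|q|>Kn^\delta$ are negligible by (5.3). For the others, (5.6) gives
$$
\nabla_s\varphi_\kappa=\sqrt n\,(h-q\theta)+\tilde O(|q|),
$$
and the higher derivatives are $O(|q|)$. If $\kappa$ is nonresonant, then $\Lambda=\sqrt n\|h-q\theta\|\ge|q|n^\delta$. Lemma 4(a) gives $I_\kappa=\tilde O(\Lambda^{-N})$, and the sum of these bounds is negligible.

The first bound in (5.7) follows from Lemma 4(b) and (5.3).

For the second, consider the points $h-q\theta$ with $\kappa\in\mathcal R(Q)$. They lie in the ball of radius $2Q\varepsilon n^\delta$ about the origin. By Lemma 3(b), they are at distance at least $cQ^{-1/r-\delta}$ from each other and from the origin. Comparing volumes gives the count. ∎

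### 5.3. Proof of Main Results

**Proof of Theorem 1.** Taking $K=1$ in Lemma 5 gives $\|D_n\|_\infty=O(\varepsilon)$ in all cases.

(a) The hypothesis says that $\theta\notin\mathbb Q^r$. Fix $K$. For each fixed $q\ne0$, no $h$ is resonant when $n$ is large. The $q$th term of $E_K/\varepsilon$ therefore tends to zero, uniformly in $x$. By (5.3) and dominated convergence, $E_K=o(\varepsilon)$. Hence $\limsup_n\sqrt n\|D_n\|_\infty\le C/K$, and $K$ is arbitrary.

(b) By (C.2), there are a fixed nonzero $z\in\mathbb Z^m$ and numbers $b_n\asymp1$ with $\nabla g(\mathbf EX/n)=b_nz+O(\varepsilon)$. Taylor's theorem gives
$$
\sqrt n\,V_n/b_n=z'X-z'\mathbf EX+\mathcal P_n(S)+o_p(1),
$$
where $\mathcal P_n$ is a real quadratic polynomial with bounded coefficients.

The variable $z'X$ is an integer. The vector $S$ is asymptotically normal, and the characteristic function of a quadratic polynomial in a normal vector never vanishes. Passing to subsequences shows that
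$$
\liminf_n|\mathbf E\,\mathrm e(\sqrt nV_n/b_n)|>0.
$$
Let $\chi$ be a fixed smooth cutoff that equals one on a sufficiently long interval, and put $\omega(x)=\chi(x)\,\mathrm e(\sqrt nx/b_n)$. Then $|\mathbf E\,\omega(V_n)|$ stays bounded away from zero, whereas $\int\omega\,d\Psi_n\to0$. Hence
$$
c\le\Big|\int\omega'(x)D_n(x)\,dx\Big|\le C\sqrt n\,\|D_n\|_2 .
$$
When $d=1$, the vector $L^{-1}\mathbf e_1$ is a scalar, so this case applies. ∎

**Proof of Theorem 2.** (a) Summing (5.7) over dyadic $Q$ gives, for $1\le K_1\le Kn^\delta$,
$$
\varepsilon\sum_{0<|q|\le K_1}|\mathcal S_q(x)|\lesssim\varepsilon^{r+1}K_1^{r/2}. \tag{5.8}
$$
By (5.4), $\|D_n\|_\infty\lesssim\varepsilon^{r+1}K^{r/2}+\varepsilon/K$. The choice $K=n^{r/(r+2)}$ makes both terms equal to $n^{-3/2+2/(d+1)}$.

(b) Put $l=8\sigma(\sigma+2)2^{\sigma+2}$ and $d_\sigma=l^{\sigma+2}+1$. Take $K=n^\sigma$. By (5.8), the terms with $|q|\le n^{3/4}$ contribute $\lesssim\varepsilon n^{-r/8}$, which is $O(n^{-\sigma})$ for small $\delta$. It remains to prove that
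$$
q\,\mathcal S_q(x)=\tilde O(n^{-\sigma})\qquad\text{for } n^{3/4}\le|q|\le n^{\sigma+\delta}. \tag{5.9}
$$

Choose the integer $k$ for which $\alpha=|q|n^{1-k}$ lies in $[n^{-5/4},n^{-1/4})$. Then $3\le k\le\sigma+3$. Put
$$
H=\min\big\{\sqrt n,\ (n^{-1/8}/\alpha)^{1/(k-1)}\big\},\qquad H_0=H\,n^{-1/(8(k-1))}.
$$
These choices give $n^{-1/4}\le\alpha H^{k-1}\le n^{-1/8}$ and $H_0\ge1$.

Let $\mathcal W$ be the subspace from Lemma 3(c). Let $h_1,\dots,h_{k-1}$ be independent, each being the difference of two independent uniform points of $\{h\in\mathcal W\cap\mathbb Z^r:\|h\|\le H\}$.

Write $q\mathcal S_q=\varepsilon^r\sum_tu(t)$ and $\nabla_hu(t)=u(t+h)\overline{u(t)}$. The function $u$ is bounded and supported in a ball of radius $\tilde O(\sqrt n)$. Averaging over shifts and applying the Cauchy–Schwarz inequality $k-1$ times gives
$$
|q\mathcal S_q|^{2^{k-1}}\le\tilde O(1)\ \mathbf E\Big|\varepsilon^r\sum_t\nabla_{h_1}\cdots\nabla_{h_{k-1}}u(t)\Big|. \tag{5.10}
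$$

Suppose that all $\|h_i\|\ge H_0$, and put $\Lambda=\alpha\prod_i\|h_i\|$. Then $n^{-3/8}\le\Lambda=O(n^{-1/8})$. The amplitude of the inner sum has bounded derivatives in the variable $s$. Its phase is the $(k-1)$-fold difference of
$$
t\mapsto-qnF(\varepsilon x,t/n,t_3/n).
$$
By (5.2) and Lemma 3(c), the gradient of this phase in $t$ has norm $\asymp\Lambda$. Its derivatives of order $j\ge2$ in $t$ are $O(\Lambda n^{1-j})$.

Apply Poisson summation and pass to the variable $s$. At frequency $0$, the gradient of the phase has norm at least $c\sqrt n\Lambda\ge cn^{1/8}$. At a frequency $h\ne0$, it has norm at least $\sqrt n\|h\|/2$. The higher derivatives are bounded. By Lemma 4(a), the inner sum in (5.10) is negligible.

The probability that some $\|h_i\|<H_0$ is $O((H_0/H)^l)$. On that event the normalized inner sum is $\tilde O(1)$. Therefore
$$
|q\mathcal S_q|^{2^{k-1}}=\tilde O\big(n^{-l/(8(k-1))}\big),
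$$
and the choice of $l$ gives (5.9). ∎

**Proof of Theorem 3.** (a) Take $K=n^{r/(r+1)}$. Let $\chi\ge0$ be a smooth cutoff with bounded derivatives, equal to one on $|x|\le2\log^2n$ and supported in $|x|\le4\log^2n$. For $\kappa=(q,h)$ and $\kappa^\circ=(q^\circ,h^\circ)$ in $\mathcal R(Q)$, consider
$$
\int\chi(x)\,I_\kappa(x)\,\overline{I_{\kappa^\circ}(x)}\,dx. \tag{5.11}
$$

In both inner integrals, replace $s$ by $s-x\Gamma^{-1}\nu$. This removes the mixed quadratic term in (5.6). Define the linear form
$$
\ell(q,h)=bq-(h-q\theta_n)'\Gamma^{-1}\nu.
$$
With the two new $s$ variables held fixed, the phase difference has $x$-derivative
$$
\sqrt n\,\ell(\kappa-\kappa^\circ)+\tilde O\big(|q-q^\circ|+Q\varepsilon\big).
$$
Its higher $x$-derivatives are $\tilde O(|q-q^\circ|+Q\varepsilon)$.

Resonance gives
$$
\|\kappa-\kappa^\circ\|\le C\big(|\ell(\kappa-\kappa^\circ)|+Q\varepsilon n^\delta\big),\qquad Q\varepsilon n^\delta\le n^{1/2-1/d+2\delta}.
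$$
By Lemma 4(a) in the variable $x$, the integral (5.11) is therefore negligible unless $|\ell(\kappa-\kappa^\circ)|<1$.

Since $\ell(1,\theta_n)=b$, some coefficient of $\ell$ is bounded away from zero. For given $\kappa$, the number of remaining $\kappa^\circ$ is thus $O((1+Q\varepsilon n^\delta)^r)$. Together with (5.7), this gives
$$
\int\chi\,\Big|\varepsilon\sum_{\kappa\in\mathcal R(Q)}I_\kappa\Big|^2dx
\ \lesssim\ \varepsilon^2\,Q^{-2-r}\cdot Q^{r+1}\varepsilon^r\,(1+Q\varepsilon)^r
\ \lesssim\ \frac{\varepsilon^{r+2}}{Q}+\varepsilon^{2r+2}Q^{r-1}.
$$

Only $O(\log n)$ dyadic blocks occur, and they satisfy $Q_0\lesssim Q\lesssim K$. Moreover,
$$
\varepsilon^{r+2}/Q_0=n^{-2\gamma_d},\qquad \varepsilon^{2r+2}K^{r-1}=(\varepsilon/K)^2=n^{-3+2/d}.
$$
Part (a) follows from (5.4) and Minkowski's inequality over the blocks and over $t_3$.

(b) For a likelihood based pivot, $\tau$ does not depend on $s_3$. We carry out the sum over $t_3$ inside $\rho$. This preserves (5.3) and replaces $\rho$ by a function that converges locally uniformly to a normal density on $\mathbb R^d$. Take $K=n^{\gamma_d}$.

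*Choice of a frequency.* Note that $Q_0^{-1/r}=Q_0\varepsilon$. By Dirichlet's theorem, there is $\kappa_0=(q_0,h_0)$ with
$$
1\le q_0\le Q_0n^\delta,\qquad \|h_0-q_0\theta_n\|\le C\,Q_0\,\varepsilon\, n^{-\delta/r}.
$$
If $q_0\le Q_0n^{-\delta/r}$, then $\|h_0-q_0\theta\|=\tilde O(Q_0^{-1/r}n^{-\delta/r})$. For large $n$ this contradicts Lemma 3(b) with a small $\delta'$. Hence $q_0>Q_0n^{-\delta/r}$, and so
$$
\sqrt n\,\|h_0/q_0-\theta_n\|\le C.
$$

*Size of its contribution.* By (5.6), for $|x|\le1$ the phase $\varphi_{\kappa_0}(x,\cdot)$ has a critical point in a fixed bounded set. On that set $\varepsilon(\tau-\mathbf EX_1)$ is bounded. Since $q_0=o(K)$, integration by parts in (5.5) gives
$$
a_{q_0}(x,s)=\frac{i}{2\pi q_0}\big\{\rho(\varepsilon(\tau-\mathbf EX_1),s)+o(1)\big\}.
$$
Lemma 4(b) now gives $|I_{\kappa_0}(x)|\asymp q_0^{-1-r/2}$ for $|x|\le1$.

*The other frequencies.* Let $\chi_0\ge0$ be a fixed nonzero smooth function supported in $[-1,1]$. Since $q_0\varepsilon n^\delta\to0$, no other resonant $\kappa$ has $q=q_0$. If $q\neq q_0$, then
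$$
\partial_x\{\varphi_\kappa(x,s)-\varphi_{\kappa_0}(x,s^\circ)\}=(q-q_0)\,b\sqrt n\,(1+o(1)),
$$
and the higher $x$-derivatives are $O(|q|+q_0)=O(\sqrt n\,|q-q_0|)$. By Lemma 4(a), $\int\chi_0I_\kappa\overline{I_{\kappa_0}}\,dx$ is negligible, uniformly in $\kappa$.

There are only polynomially many resonant $\kappa$. Up to a negligible term, therefore,
$$
\int\chi_0\,E_K\,\overline{I_{\kappa_0}}\,dx=\varepsilon\int\chi_0\,|I_{\kappa_0}|^2\,dx .
$$
The Cauchy–Schwarz inequality gives
$$
\Big(\int_{-1}^1|E_K|^2dx\Big)^{1/2}\ge c\,\varepsilon\, q_0^{-1-r/2}\ge c\,n^{-\gamma_d-(1+r/2)\delta}.
$$
The term $\varepsilon/K=n^{-\gamma_d-1/2}$ has smaller order. The second inequality in (5.4) proves (b).

Finally, $\gamma_2=7/8<3/2-1/2$ and $\gamma_3=7/6=3/2-1/3$. This gives the two exact rates. ∎

**Proof of Theorem 4.** For the parametric Bootstrap, we display the dependence on the parameter:
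$$
\Delta_n=D_n(\cdot;\hat\beta)-D_n(\cdot;\beta)+\Psi_n(\cdot;\hat\beta)-\Psi_n(\cdot;\beta).
$$
The coefficients of $P_{1,n}$ are uniformly Lipschitz in the parameter, so the last difference is $O_p(n^{-1})$ uniformly in $x$. With probability tending to one, $\|\hat\beta-\beta\|\le\varepsilon\log n$. All our upper bounds for $D_n$ are uniform over this neighbourhood, which proves the claims for this method.

For the perturbation Bootstrap, divide the observations into $2m$ classes by pattern and response. With probability tending to one, each class has at least $cn$ members. Given the data, $H_n^*$ is a smooth function of the class means of $(\xi,\xi^2)$, with uniform bounds on the derivatives.

The vector $(\xi,\xi^2)$ is bounded and satisfies Cramér's condition, since $\xi$ has a density. The joint characteristic function of the standardized class sums is thus exponentially small outside any ball of radius $c\sqrt n$. The classical expansion therefore applies (Bhattacharya and Rao (1986), Section 20; Bhattacharya and Ghosh (1978)). Uniformly in $x$,
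$$
\mathbf P_*(H_n^*\le x)=\Phi(x)+\varepsilon\hat P_{1,n}(x)\phi(x)+O_p(n^{-1}).
$$

We compare $\hat P_{1,n}$ with $P_{1,n}$ by the moment matching argument of Das and Das (2020). Put $\epsilon_{ji}=y_{ji}-\mathsf p(x_j'\beta)$. The likelihood equation is (2.2) with $(\beta,\hat\beta,\epsilon_{ji})$ in place of $(\hat\beta,\hat\beta^*,\hat\epsilon_{ji}\xi_{ji})$. Also,
$$
\hat M_n=n^{-1}\sum_{j,i}\epsilon_{ji}^2x_jx_j'+O_p(n^{-1}).
$$
Thus, through their quadratic Taylor terms, $H_n$ and $H_n^*$ are the same function of $(\beta,\epsilon)$ and of $(\hat\beta,\hat\epsilon\xi)$ respectively.

The first Edgeworth polynomial of this function depends smoothly on the parameter and on the second and third moments of the errors, averaged within each pattern. Because $\mathbf E\xi^2=\mathbf E\xi^3=1$, the Bootstrap moments are $n_j^{-1}\sum_i\hat\epsilon_{ji}^2$ and $n_j^{-1}\sum_i\hat\epsilon_{ji}^3$. These are within $O_p(\varepsilon)$ of the true moments. Hence the coefficients of $\hat P_{1,n}-P_{1,n}$ are $O_p(\varepsilon)$, and
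$$
\|\Delta_n+D_n\|_\infty=O_p(n^{-1}).
$$
Parts (a) and (b) now follow from Theorems 1–3. If $m=d=2$, then $T$ determines $Y$, so $H_n$ is likelihood based. Theorem 3(b) then gives (c). ∎

## 6. Conclusion

For a single coefficient in logistic regression, a lattice error of order $n^{-1/2}$ is the rule only when the model is effectively one-dimensional. At nonzero values of the coefficient and typical values of the others, one linked nuisance parameter makes the ordinary Bootstrap second order correct. Three give it the uniform accuracy that it has for continuous data. With sufficiently many, the Edgeworth expansion holds to any prescribed order.

The bounds are not uniform in $\lambda$, and Theorem 1(b) shows that they cannot be. We have determined the exact rate only in mean square and only for $d\le3$. For $d=2$, the gap between the uniform exponent $5/6$ and the exponent $7/8$ is analogous to the gap between $2/3$ and $1/2$ in the Gauss circle problem. It remains open whether $\gamma_d$ is the true mean square exponent for $d\ge4$, and our value of $d_\sigma$ is probably far from the smallest possible.
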